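\documentclass[journal]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\V}{\mathcal V}
\newcommand{\dv}{d_{\mathcal V}}
\newcommand{\tx}{\widetilde x}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}
\title{Synchronization time and noise-induced dispersion of Hegselmann-Krause dynamics in full space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hegselmann-Krause (HK) model on the real line, driven by non-degenerate i.i.d.\ noise, is known to reach quasi-synchronization exactly when the noise amplitude is at most the confidence threshold. We sharpen both halves of this result. On the line, for amplitudes up to the threshold, the worst-case probability that the system is still unsynchronized at time $t$ has exact order $t^{-1/2}$. If the noise is symmetric unimodal, or log-concave, or has amplitude at most half the threshold, this probability has order $\min\{1,D\sqrt{n/t}\}$ for $n$ agents and an initial diameter bound $D$ of at least three thresholds. The synchronization time is then linear in $n$, whereas a two-point noise can make it exponential. Above the threshold, for non-degenerate noise of finite variance in any dimension $d$, the agents move on the diffusive scale as independent Brownian motions. Their diameter almost surely tends to infinity if $d(n-1)\geq3$, and almost surely does not if $d(n-1)\leq 2$.
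\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ocal} averaging is a basic mechanism in models of self-organization, from flocking \cite{Reynolds,Vicsek} to opinion formation. In the Hegselmann-Krause (HK) model \cite{HK}, each agent moves to the average of the agents within a confidence threshold $\epsilon$. Without noise, the agents typically freeze in several clusters. Noise lets these clusters wander and merge, but it can also break them. It is therefore natural to ask when noise produces order, how long this takes, and what happens otherwise.

Su, Chen and Hong \cite{SCH} proved that small noise leads to quasi-synchronization on a bounded interval, and heterogeneous thresholds were studied in \cite{CSDH}. Su, Guo, Chen and Chen \cite{SGCC} treated the whole line. They showed that non-degenerate i.i.d.\ noise of amplitude $\Delta$ almost surely (a.s.) synchronizes the system in a finite time $T$ if $\Delta\leq\epsilon$, and a.s.\ fails to do so if $\Delta>\epsilon$. The closest later work is by Su, Jiang, Yu and Chen \cite[Theorem 3.5]{SJYC}, who consider centered noise in $\mathbb R^d$ of norm at most $\epsilon/2$. For $d=1,2$ they find that $T<\infty$ a.s., while $ET=\infty$ for some initial states. For $d\geq3$ and symmetric noise they find initial states with $P\{T=\infty\}>0$. For continuous-time models with many agents, the formation and merging of clusters are analyzed in \cite{GPY,WLEC}.

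These results leave two questions open. For $\Delta\leq\epsilon$, neither \cite{SGCC} nor \cite{SJYC} gives an upper bound on the tail of $T$ in full space. Their method waits for a favorable noise sequence, and the lower bound for its probability is exponentially small in $n^3$, where $n$ is the number of agents. For $\Delta>\epsilon$, the result of \cite{SGCC} says that synchronization cannot last. It does not exclude a system that is synchronized almost all of the time.

This paper addresses both questions. On the line with $\Delta\leq\epsilon$, we prove that the worst-case tail of $T$ has order $t^{-1/2}$ for every non-degenerate noise law. For a class of laws that includes uniform noise of every amplitude up to $\epsilon$, we also obtain the optimal dependence on $n$ and on the initial diameter. A two-point law with exponentially long synchronization time shows that some condition on the law is needed for this. For $\Delta>\epsilon$ and non-degenerate noise of finite variance in $\mathbb R^d$, we prove that the total effect of the interaction up to time $t$ is $o(\sqrt t)$ in probability, and we determine exactly when the diameter diverges. On the line, this happens for four or more agents, and does not happen for two or three.

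Several of our tools have predecessors. Following the extreme agents is familiar from the noise-free model \cite{BBCN}, and the passage from a supermartingale to a $t^{-1/2}$ tail is standard \cite[Ch.~17]{LPW}. The new point is that a suitable width of the noisy system is a supermartingale whose drift or fluctuation is at least of order $1/n$ until it is about to vanish. The noise protocol in Lemma~\ref{protocol} is adapted from \cite{SGCC}. Invariance principles for a random walk perturbed on a finite set are proved in \cite{ST,PS,IP}. Here the perturbation acts near all the collision subspaces $x_i=x_j$, which we handle by induction on $n$. Our recurrence and escape arguments follow the classical methods of Lamperti \cite{Lamperti} and of Dvoretzky and Erd\H os \cite{DE}.

Section~\ref{model} introduces the model. Section~\ref{results} states and proves the results, Section~\ref{examples} applies them to specific noise laws, and Section~\ref{concl} concludes.

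\section{Model and definitions}\label{model}

Let $\V=\{1,\dots,n\}$ with $n\geq2$, and let $\epsilon>0$. The states $x_i(t)\in\mathbb R^d$ evolve by
\begin{equation}\label{hk}
\begin{split}
x_i(t+1)&=\tx_i(t)+\xi_i(t+1),\\
\tx_i(t)&=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t),
\end{split}
\end{equation}
where $\mathcal N_i(t)=\{j:|x_j(t)-x_i(t)|\leq\epsilon\}$, and $|\cdot|$ denotes Euclidean length or cardinality. We write $P_x$ when the initial state $x(0)=x$ needs to be shown.

Throughout, the noises $\xi_i(t)$ are i.i.d.\ with a law $\mu$ that has finite variance and is \emph{non-degenerate}, meaning that its covariance matrix $\Sigma$ is invertible. For $d=1$ we write $\Sigma=\sigma^2$. Adding a constant to all noises only translates the configuration, so we take $\mu$ to have mean zero. The \emph{amplitude} $\Delta\in(0,\infty]$ is the diameter of the support of $\mu$.

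\begin{defn}
The \emph{diameter} and the \emph{synchronization time} are
\[
\dv(t)=\max_{i,j}|x_i(t)-x_j(t)|,\quad T=\inf\{t\geq0:\dv(t)\leq\epsilon\}.
\]
The \emph{worst-case tail} is
\[
Q_n(D,t)=\sup\{P_x\{T>t\}:\ \dv(0)\leq D\}.
\]
\end{defn}

If $\Delta\leq\epsilon$, then $\dv(t)\leq\Delta$ for all $t>T$. Thus $T$ is the quasi-synchronization time of \cite{SGCC,SJYC}.

When $d=1$ and $\Delta\leq\epsilon$, let $[-a,b]$ be the smallest closed interval carrying $\mu$. Then $a,b>0$ and $a+b=\Delta$.

\begin{defn}\label{regdef}
Let $d=1$, $\Delta\leq\epsilon$, and let $\xi$ have law $\mu$. The noise is \emph{regular}, with constant $\kappa\in(0,1]$, if for all $u\geq0$
\begin{equation}\label{reg}
\begin{split}
E[u+\xi\mid u+\xi\leq\epsilon-a]&\geq\kappa u,\\
E[u-\xi\mid u-\xi\leq\epsilon-b]&\geq\kappa u,
\end{split}
\end{equation}
whenever the conditioning event has positive probability.
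\end{defn}

\section{Main Results}\label{results}

We first state the two theorems, one for each side of the critical amplitude.

\begin{thm}[Synchronization time up to the critical amplitude]\label{small}
Let $d=1$ and $\Delta\leq\epsilon$.
\begin{enumerate}
\item[(i)] There is a constant $C_n$, depending only on $n,\mu,\epsilon$, such that for all $D\geq3\epsilon$ and $t\geq1$,
\[
\frac14\min\Big\{1,\frac{D\sqrt n}{9\sigma\sqrt t}\Big\}\leq Q_n(D,t)\leq\frac{C_nD}{\sqrt t}.
\]
\item[(ii)] If the noise is regular, one can take $C_n=C\sqrt n$, with $C$ depending only on $\mu,\epsilon$. This covers symmetric unimodal laws, log-concave laws, all laws with $\Delta\leq\epsilon/2$, and all symmetric laws with $\Delta<2\epsilon/3$. For symmetric unimodal laws, $C=30/\sigma$ suffices.
\item[(iii)] Suppose that the noise equals $\pm\Delta/2$ with equal probabilities, where $0.95\epsilon\leq\Delta<\epsilon$. There is $c>0$ such that, for every large $n$, some initial state of diameter $1.2\epsilon$ satisfies $P\{T>e^{cn}\}\geq1-e^{-cn}$.
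\end{enumerate}
\end{thm}

\begin{thm}[Dispersion above the critical amplitude]\label{large}
Let $d\geq1$, and let the noise be non-degenerate, with finite variance and $\epsilon<\Delta\leq\infty$. Fix $n\geq 2$ and put $S_i(t)=\sum_{s=1}^t\xi_i(s)$.
\begin{enumerate}
\item[(i)] As $t\to\infty$,
\[
\frac1{\sqrt t}\max_{s\leq t,\,i\in\V}|x_i(s)-x_i(0)-S_i(s)|\to0
\]
in probability, uniformly in $x(0)$. In particular, for fixed $x(0)$, the ratio $\dv(t)/\sqrt t$ converges in law to the diameter of $n$ independent $N(0,\Sigma)$ vectors.
\item[(ii)] If $d(n-1)\geq3$, then from every initial state, a.s.
\[
\dv(t)\geq\sqrt t/(\log t)^5\quad\text{for all large }t.
\]
\item[(iii)] If $d(n-1)\leq2$, then from every initial state, $\liminf_t\dv(t)<\infty$ a.s. If also the support of $\mu$ has an interior point, then a.s.\ $\dv(t)\leq\epsilon$ infinitely often.
\end{enumerate}
\end{thm}

We begin with Theorem~\ref{small} (ii), which follows from an explicit bound. For regular noise, put
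\begin{gather*}
\lambda=\epsilon-\max\{a,b\}>0,\qquad K=\frac{4\epsilon^2}{\kappa\lambda},\\
\sigma_0=\frac\kappa2\min\big\{(E\xi_+^2)^{1/2},(E\xi_-^2)^{1/2}\big\},
\end{gather*}
where $\xi_\pm$ are the positive and negative parts of $\xi$. Note that $0<\sigma_0\leq\epsilon\leq K$.

\begin{prop}[Tail bound for regular noise]\label{regprop}
For regular noise and all $n\geq2$, $D\geq\epsilon$, $t\geq1$,
\[
Q_n(D,t)\leq\big(1+\sqrt{2+K/\epsilon}\,\big)\frac{D\sqrt n}{\sigma_0\sqrt t}.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{small} (ii)]
We must show that the listed laws are regular. Each class is invariant under reflection, so it is enough to check the first inequality in (\ref{reg}).

By Khinchine's theorem \cite[Sec.~V.9]{Feller}, a symmetric unimodal law is a mixture of uniform laws on intervals $[-r,r]$, here with $0\leq r\leq a\leq\epsilon-a$. Given $r$, the conditioned variable $u+\xi$ is uniform on $[u-r,\min\{u+r,\epsilon-a\}]$, so its mean is at least $u/2$. Thus $\kappa=1/2$ works. Then $K\leq16\epsilon$ and $\sigma_0=\sigma/(4\sqrt2)$, and $4\sqrt2(1+\sqrt{18})<30$.

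Next suppose that $\Delta+\max\{a,b\}<\epsilon$, which covers the last two classes. If $u\leq\epsilon-\Delta$, the conditioning event is certain and the mean is $u$. Otherwise $u+\xi\geq u-a\geq(1-a/(\epsilon-\Delta))u$.

Finally, let $\mu$ have a log-concave density $f$. Its distribution function $F$ and the integral $G(z)=\int_{-a}^zF$ are log-concave \cite{BB}. Hence $r(z)=G(z)/F(z)=E[z-\xi\mid\xi\leq z]$ is nondecreasing, and $r(b)=G(b)=b$. The left derivative of $r$ at $b$ is $1-bf(b-)$. This is positive: if $f(b-)>0$, then $F(z)\leq e^{-f(b-)(b-z)}$, and integration over $[-a,b]$ gives $b<1/f(b-)$. Together with monotonicity, this yields $r(b)-r(b-u)\geq\kappa u$ on $[0,\Delta)$ for some $\kappa>0$. For these $u$, since $\epsilon-a\geq b$, the conditional mean in (\ref{reg}) is at least
\[
E[u+\xi\mid u+\xi\leq b]=r(b)-r(b-u)\geq\kappa u.
\]
For $u\geq\Delta$ we have $u+\xi\geq bu/\Delta$, and we decrease $\kappa$ if necessary.
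\end{proof}

To prove Proposition~\ref{regprop}, we measure the width after averaging:
\[
W(t)=\max_i\tx_i(t)-\min_i\tx_i(t).
\]
If $\dv(t)>\epsilon$, the leftmost agent omits some of the largest states from its average, which is therefore below the mean of all states. Likewise, the average of the rightmost agent is above that mean. Hence $W(t)=0$ if and only if $\dv(t)\leq\epsilon$. Also, $W(0)\leq\dv(0)$ and $W(t+1)\leq W(t)+\Delta$. The next lemma is the main estimate.

\begin{lem}\label{onestep}
Let the noise be regular, and condition on the history up to a time $t$ at which $W=W(t)>0$. There is a random variable $\zeta\geq-\Delta$ with $E\zeta\geq0$ and $W(t+1)\leq W-\zeta$. If $W\geq\lambda/(2n)$, then
\begin{equation}\label{gain}
E\zeta^2+2KE\zeta\geq2\sigma_0^2/n.
\end{equation}
If $W<\lambda/(2n)$, then $P\{W(t+1)=0\}\geq1/2$.
\end{lem}

\begin{proof}
Let $m$ and $M$ be the least and greatest of the $\tx_i(t)$. Put $u_i=\tx_i(t)-m$ and $v_i=M-\tx_i(t)$, and define
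\begin{align*}
U_i&=u_i+\xi_i(t+1),& L&=\{i:U_i\leq\epsilon-a\},\\
V_i&=v_i-\xi_i(t+1),& R&=\{i:V_i\leq\epsilon-b\}.
\end{align*}
Every agent with $u_i=0$ lies in $L$, and every agent with $v_i=0$ lies in $R$. Write $\av{\cdot}{A}$ for the average over a set $A$, and put
\[
\zeta=\av UL+\av VR\geq-\Delta.
\]

We have $x_i(t+1)=m+U_i\geq m-a$. The average of the new states in $[x_i(t+1)-\epsilon,x_i(t+1)+\epsilon]$ does not increase if we remove the lower cutoff and then reduce the upper cutoff to $m-a+\epsilon$. Thus $\tx_i(t+1)\geq m+\av UL$. Similarly $\tx_i(t+1)\leq M-\av VR$, so $W(t+1)\leq W-\zeta$.

Whether $i\in L$ depends only on the noise of agent $i$. Given $L$, the variables $U_i$, $i\in L$, are therefore independent, and their means are at least $\kappa u_i$ by (\ref{reg}). The same reasoning applies to $R$, so
\begin{equation}\label{drift}
E\zeta\geq\kappa E[\av uL+\av vR]\geq0.
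\end{equation}
Moreover,
\begin{equation}\label{second}
E[U_i^2\mid i\in L]\geq\sigma_0^2,\qquad E[V_i^2\mid i\in R]\geq\sigma_0^2.
\end{equation}
Indeed, let $\sigma_-=(E\xi_-^2)^{1/2}$. If $u_i\geq\sigma_-/2$, the first bound follows from (\ref{reg}) and Jensen's inequality. Otherwise the negative part of $U_i$ has $L^2$ norm at least $\sigma_--u_i>\sigma_-/2$, and $U_i<0$ implies $i\in L$. The second bound is symmetric.

Since $L$ and $R$ may overlap, we split $\V$ into $I=\{i:u_i\leq W/2\}$ and $J=\V\setminus I$. Put $\zeta_0=\av U{L\cap I}+\av V{R\cap J}$. Given the two nonempty sets $L\cap I$ and $R\cap J$, all terms in these averages are independent and have nonnegative means. By (\ref{second}),
\[
E\zeta_0^2\geq\sigma_0^2\big(|I|^{-1}+|J|^{-1}\big)\geq4\sigma_0^2/n.
\]
Let $q=|L\cap J|/|L|+|R\cap I|/|R|\leq2$. The $U_i$, $i\in L$, lie in an interval of length $\epsilon$, and so do the $V_i$, $i\in R$. Hence $|\zeta-\zeta_0|\leq\epsilon q$, and $\zeta_0^2\leq2\zeta^2+4\epsilon^2q$. Also, (\ref{drift}) gives $E\zeta\geq\kappa WEq/2$. Therefore
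\[
E\zeta^2+\frac{4\epsilon^2}{\kappa W}E\zeta\geq\frac{2\sigma_0^2}n,
\]
which proves (\ref{gain}) when $W\geq\lambda/2$.

For smaller $W$, note that (\ref{reg}) implies
\[
\lambda P\{i\notin L\}\leq E[U_i;i\notin L]=u_i-E[U_i;i\in L]\leq u_i.
\]
With the corresponding bound for $R$, we get $P\{i\notin L\cap R\}\leq W/\lambda$. If $\lambda/(2n)\leq W<\lambda/2$, then (\ref{drift}) gives
\[
E\zeta\geq\frac{\kappa W}nE|L\cap R|\geq\frac{\kappa W}2\geq\frac{\kappa\lambda}{4n}.
\]
Thus $2KE\zeta\geq2\epsilon^2/n$, and (\ref{gain}) holds again. If $W<\lambda/(2n)$, then $L=R=\V$ with probability at least $1/2$, and on this event $\zeta=W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{regprop}]
Put $h=\sigma_0\sqrt{t/n}$ and $z=D/h$. We may assume $z<1$. Let $\tau$ be the first time at which $W=0$ or $W>h$. With $H=h+K$, define
\[
\phi(w)=2Hw-w^2,\qquad\psi(w)=\phi(w)+\frac{4\sigma_0^2}n\mathbf1_{\{w>0\}}.
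\]
The function $\phi$ is increasing on $[0,H]$. Before $\tau$ we have $0\leq W-\zeta\leq H$ and
\[
\phi(W-\zeta)=\phi(W)-2(H-W)\zeta-\zeta^2,
\]
where $H-W\geq K$. In both cases of Lemma~\ref{onestep}, $\psi(W)$ thus decreases by at least $2\sigma_0^2/n$ in conditional expectation. It is nonnegative up to time $\tau$, so $E\tau\leq nHD/\sigma_0^2+2$.

By Lemma~\ref{onestep}, $W$ is a nonnegative supermartingale, so $P\{W(\tau)>h\}\leq z$. Using $D\geq\epsilon\geq\sigma_0$, we obtain
\[
P\{T>t\}\leq z+\frac{E\tau}t\leq2z+(1+K/\epsilon)z^2.
\]
It remains to apply $\min\{1,2z+\beta z^2\}\leq(1+\sqrt{1+\beta})z$, which holds for all $\beta,z\geq0$.
\end{proof}

For general noise we cannot use (\ref{drift}). We show instead that $W$ moves as a martingale except at a set of times of bounded expected size. This takes two lemmas. The first holds for any amplitude.

\begin{lem}\label{protocol}
Let $d=1$, and let the first and last quarters of some interval of length $\delta\in(0,\epsilon]$ each have $\mu$-mass at least $p>0$. Consider a group of agents whose values $\tx_i(t)$ lie in an interval of length $w>0$. Suppose that the following protocol occurs for $\ell=\lceil2w/\delta\rceil$ steps: each agent whose value $\tx_i$ is at most the current midpoint of the group's range receives noise in the last quarter, and the other agents of the group receive noise in the first quarter. If the group has no outside neighbors at times $t+1,\dots,t+\ell$, then its values $\tx_i(t+\ell)$ coincide.
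\end{lem}

\begin{proof}
After one step, the states of the group have diameter at most
\[
\max\{\delta,\ w/2+\delta/4,\ w-\delta/2\}=\max\{\delta,\ w-\delta/2\}.
\]
Averaging does not increase this diameter. After $\ell$ steps it is at most $\delta\leq\epsilon$, so all agents of the group have the same neighbors.
\end{proof}

The protocol occurs in all groups of a given partition for $\ell$ steps with probability at least $p^{n\ell}$. Call a time $t$ \emph{crowded} if $0<|\tx_i(t)-\tx_j(t)|\leq2\epsilon$ for some $i,j$.

\begin{lem}\label{crowded}
Let $d=1$ and $\Delta\leq\epsilon$. The expected number of crowded times is at most a constant $N_*$ depending only on $n,\mu,\epsilon$.
\end{lem}

\begin{proof}
Let $k(t)$ be the number of distinct values $\tx_i(t)$. If $t$ is not crowded, then two agents are neighbors at time $t+1$ exactly when they share a value at time $t$. Hence $k(t+1)=k(t)$.

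We use Lemma~\ref{protocol} with the interval $[-a,b]$. Define $r_0=2\epsilon$, $\ell_j=\lceil2nr_j/\Delta\rceil$ and $r_{j+1}=\epsilon+\Delta\ell_j$. At a crowded time $t$, one of the $n$ disjoint intervals $(r_j,r_{j+1}]$, $0\leq j<n$, contains no length of a gap between consecutive values $\tx_i(t)$. Cut the configuration at all gaps longer than this $r_j$. We obtain at most $k(t)-1$ groups, each of width at most $nr_j$, separated by more than $r_{j+1}$. A separation shrinks by at most $\Delta$ per step, so the groups do not interact for $\ell_j$ steps. Thus $k(t+\ell_j)<k(t)$ with conditional probability at least $p_*=p^{n\ell_{n-1}}$.

Make such an attempt at the first crowded time, and make each further attempt at the first crowded time at or after the end of the previous one. Between attempts, $k$ is constant. After at most $n-1$ consecutive successes we have $k=1$, and no later time is crowded. So we can take $N_*=(n-1)\ell_{n-1}p_*^{-(n-1)}$.
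\end{proof}

\begin{proof}[Proof of Theorem~\ref{small} (i)]
At a time that is not crowded and has $W>0$, the next increment of $W$ is the difference between the mean noises of two disjoint groups. It has mean zero and variance at least $4\sigma^2/n$. At a crowded time the increment is at most $\Delta$.

Define $\tau$ and $\phi$ as above, now with $h=\sigma\sqrt t$ and $H=h+\Delta$. We may assume $D<h$. Put $D'=D+\Delta N_*$. Summing the conditional increments of $\phi(W)$ and of $W$ up to $\tau$ gives
\[
\frac{4\sigma^2}n(E\tau-N_*)\leq2HD',\qquad P\{W(\tau)>h\}\leq\frac{D'}h.
\]
Since $D'\leq(1+N_*)D$, we get $P\{T>t\}\leq D'/h+E\tau/t\leq C_nD/\sqrt t$.

For the lower bound, place $\lfloor n/2\rfloor$ agents at $0$ and the others at $D$. Until it first becomes nonpositive, $W-2\epsilon$ is a centered random walk started at $g=D-2\epsilon\geq D/3\geq\Delta$. Its steps are bounded by $\Delta$ and have variance
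\[
v=\sigma^2\big(\lfloor n/2\rfloor^{-1}+\lceil n/2\rceil^{-1}\big)\leq\frac{9\sigma^2}{2n}.
\]
Let $h=\max\{g,\sqrt{2vt}\}$. By optional stopping, the walk reaches $[h,\infty)$ before $(-\infty,0]$ with probability at least $g/(h+\Delta)\geq g/(2h)$. By Kolmogorov's inequality, it then stays positive for $t$ more steps with probability at least $1-vt/h^2\geq1/2$. Hence $P\{T>t\}\geq g/(4h)$, which gives the stated bound.
\end{proof}

Next we show that the dependence on $n$ can be exponential without regularity.

\begin{proof}[Proof of Theorem~\ref{small} (iii)]
Rescale so that $\epsilon=1$, and put $\delta=1-\Delta\in(0,0.05]$. Call $y\in\mathbb R^n$ \emph{spread around $m$} if $|y_i-m|\leq1/2$ for all $i$, each of the sets $\{i:y_i\leq m\}$ and $\{i:y_i\geq m\}$ has at least $0.49n$ elements, and each of the sets $\{i:y_i<m-\delta\}$ and $\{i:y_i>m+\delta\}$ has at least $0.24n$ elements. We claim that if $y=\tx(t)$ is spread, then so is $\tx(t+1)$, except with probability exponentially small in $n$.

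Translate so that $m=0$. The mean $\bar y$ of $y$ then satisfies $|\bar y|\leq0.255$. Let $\V^\pm$ be the sets of agents receiving noise $\pm\Delta/2$, and fix a small $\gamma>0$ depending only on $\Delta$. By Hoeffding's inequality, outside an event of probability at most $12e^{-2\gamma^2n}$,
\[
\Big|\sum_{i\in\V^+}y_i-\frac{n\bar y}2\Big|\leq\gamma n,\qquad\Big||A\cap\V^+|-\frac{|A|}2\Big|\leq\gamma n,
\]
where $A$ ranges over $\V$ and the four sets above. The means $m'$ and $m^\pm$ of $x(t+1)$ over $\V$ and $\V^\pm$ then satisfy
\[
m'=\bar y+O(\gamma),\qquad m^\pm=m'\pm\Delta/2+O(\gamma),
\]
with absolute implied constants.

Let $i\in\V^-$. Its non-neighbors at time $t+1$ form the set $A_i=\{j\in\V^+:y_j>y_i+\delta\}$. If this set is nonempty, its mean state is at least $m^+$. Therefore
\begin{equation}\label{push}
\tx_i(t+1)\leq m'-\frac{|A_i|}{n-|A_i|}(m^+-m')\leq m'.
\end{equation}
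Every state in $\V^+$ is at least $-0.025$, whereas $m^-\leq-0.22+O(\gamma)$. Since all of $\V^-$ are neighbors of $i$, it follows that $\tx_i(t+1)\geq m^-\geq m'-1/2$. These bounds hold for $|\V^-|\geq0.49n$ agents.

At least $(0.245-\gamma)n\geq0.24n$ of these agents have $y_i\leq0$. For them $|A_i|\geq(0.12-\gamma)n$, and (\ref{push}) gives
\[
\tx_i(t+1)\leq m'-\tfrac3{22}\cdot0.475+O(\gamma)<m'-\delta.
\]
The reflected bounds hold on $\V^+$. Thus $\tx(t+1)$ is spread around $m'$, as claimed.

Now start with $k=\lfloor n/4\rfloor$ agents at each of $\pm0.6$ and the others at $0$. Their averages are $\pm0.6k/(n-k)$ and $0$, so $\tx(0)$ is spread for large $n$. A spread vector has positive width. Hence $P\{T\leq t\}\leq12te^{-2\gamma^2n}$, and $c=\gamma^2/2$ works.
\end{proof}

We now turn to $\Delta>\epsilon$. From here on, constants may depend on $n,d,\mu,\epsilon$, but not on the initial state. Give $(\mathbb R^d)^n$ the Euclidean norm $\|x\|^2=\sum_ix_i^\top\Sigma^{-1}x_i$. By Donsker's theorem, the diffusively rescaled walk $S=(S_i)_{i\in\V}$ converges to a Brownian motion $B$ that is standard for this norm. Let $\Pi$ subtract the center of mass. It is an orthogonal projection onto a space of dimension $\nu=d(n-1)$. Put
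\[
\rho(t)=\|\Pi x(t)\|,\qquad e(t)=\max_{s\leq t}\|x(s)-x(0)-S(s)\|.
\]
The \emph{radius} $\rho$ is bounded above and below by constant multiples of $\dv$. There is also a constant $c_0$ with $\|\tx(t)-x(t)\|\leq c_0$.

\begin{lem}\label{escape}
Let $\Delta>\epsilon$. For every $R$ there are $\ell\geq1$ and $p>0$ such that $P_x\{\rho(\ell)\geq R\}\geq p$ for all $x$. Consequently $\sup_t\rho(t)=\infty$ a.s.
\end{lem}

\begin{proof}
There are a unit vector $v\in\mathbb R^d$ and numbers $\theta_\pm$ with $\theta_+-\theta_->\epsilon$ such that both $\{v^\top\xi\geq\theta_+\}$ and $\{v^\top\xi\leq\theta_-\}$ have positive $\mu$-mass. Choose $i$ maximizing $v^\top\tx_i(0)$. Suppose that for $\ell$ steps agent $i$ receives noise of the first kind and all others receive noise of the second kind. From time $1$ on, agent $i$ is isolated, and its lead in direction $v$ grows by more than $\epsilon$ per step. Thus $\dv(\ell)>\ell\epsilon$. The last assertion follows from the Markov property.
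\end{proof}

\begin{proof}[Proof of Theorem~\ref{large} (i)]
We prove by induction on $n$ that, for every $\eta>0$,
\begin{equation}\label{free}
\sup_xP_x\{e(t)>\eta\sqrt t\}\to0.
\end{equation}
The limit law of the diameter then follows from the central limit theorem. For a single agent, $e=0$.

Let $n=2$ and $Z=x_1-x_2$, and let $\tau_1<\tau_2<\cdots$ be the times at which $|Z|\leq\epsilon$. At these times $\tx-x=(-Z/2,Z/2)$, and at other times $\tx=x$. After each finite $\tau_k$, the process $Z$ follows a fresh symmetric random walk started at $0$, until time $\tau_{k+1}$. The length of this excursion has infinite mean. Indeed, its first step has length greater than $\epsilon$ with positive probability. If the mean were finite, Wald's identity would make this first step equal to the conditional mean of $Z(\tau_{k+1})$, which has length at most $\epsilon$.

By the law of large numbers, for each $\gamma>0$ the probability of more than $\gamma t$ interactions by time $t$ tends to zero, uniformly in $x$. By symmetry, the variables $Z(\tau_k)\mathbf1_{\{\tau_k<\infty\}}$, $k\geq2$, are martingale differences, and they are bounded by $\epsilon$. Doob's inequality therefore bounds the upper limit in (\ref{free}) by $C\gamma/\eta^2$. Letting $\gamma\to0$ settles $n=2$.

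Now let $n\geq3$, so that $\nu\geq2$, and assume (\ref{free}) for fewer agents.

\emph{Step 1: motion while the radius is large.} Let $\tau_\gamma$ be the first time $s$ with $\rho(s)\leq\gamma\sqrt t$. We claim that, for all $\gamma,\eta>0$,
\begin{equation}\label{step1}
\sup_xP_x\{e(t\wedge\tau_\gamma)>\eta\sqrt t\}\to0.
\end{equation}
Cover $[0,t]$ by $J$ consecutive blocks of length $\lceil t/J\rceil$, and consider a block that starts before $\tau_\gamma$. At its start, project the states onto the direction of a diameter and cut at the largest gap. This splits the agents into two nonempty groups at distance at least $c\gamma\sqrt t$.

Run the two groups as separate systems during the block, with the given noises. There is a constant $c'>0$ such that, for large $t$, they remain more than $\epsilon$ apart as long as their joint state moves by at most $2c'\gamma\sqrt t$. In that case they coincide with the true system.

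Put $\eta'=\min\{\eta/J,c'\gamma\}$. By induction and the Markov property, with probability $1-o(1)$ uniformly in $x$, the displacement of the separate systems differs from that of $S$ by at most $\eta'\sqrt t$ throughout every such block. If also $S$ moves by at most $c'\gamma\sqrt t$ in every block, then adding the errors gives $e(t\wedge\tau_\gamma)\leq\eta\sqrt t$. So the upper limit in (\ref{step1}) is at most
\[
J\,P\Big\{\max_{s\leq1/J}\|B(s)\|\geq c'\gamma\Big\},
\]
which tends to zero as $J\to\infty$.

\emph{Step 2: starting at a large radius.} For all $\gamma,\eta>0$,
\begin{equation}\label{step2}
\sup_{\|\Pi x\|\geq\gamma\sqrt t}P_x\{e(t)>\eta\sqrt t\}\to0.
\end{equation}
To see this, take $0<\beta<\min\{\eta,\gamma/3\}$. Suppose that $e(t\wedge\tau_\beta)\leq\beta\sqrt t$ and that $\|\Pi x+\Pi S(s)\|>2\beta\sqrt t$ for all $s\leq t$. Then $\tau_\beta>t$, so $e(t)\leq\eta\sqrt t$. By (\ref{step1}) and Donsker's theorem, the upper limit in (\ref{step2}) is at most the probability that a $\nu$-dimensional Brownian motion started at distance $\gamma$ from the origin comes within $3\beta$ of it by time $1$. Since Brownian motion does not hit points when $\nu\geq2$, this tends to zero with $\beta$.

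In particular, along any sequence of initial states with $r=\rho(0)\to\infty$,
\begin{equation}\label{scaling}
\Big(\frac{x(\lfloor\lceil r^2\rceil s\rfloor)-x(0)}r\Big)_{0\leq s\leq1}\Longrightarrow B.
\end{equation}

\emph{Step 3: reaching a large radius.} We show that, for every large $R$ and every initial state, there is a stopping time $\theta$ with
\begin{equation}\label{step3}
\rho(\theta)\geq R,\qquad Ee(\theta)\leq CR.
\end{equation}
For a unit vector $z$ in the range of $\Pi$, Jensen's inequality is strict and gives $E\|z+\Pi B(1)\|>1$. Choose $A\geq1$ such that
\[
E\Big[\|z+\Pi B(1)\|;\ \max_{s\leq1}\|B(s)\|<A\Big]>1.
\]
This expectation does not depend on $z$.

Fix a large constant $r_0$ and divide time into stages. A stage that starts at radius $r\geq r_0$ ends after $\lceil r^2\rceil$ steps, or earlier if $x$ has moved by at least $Ar$. A stage that starts at radius $r<r_0$ lasts $\ell$ steps, with $\ell$ given by Lemma~\ref{escape} for the radius $2r_0$. Let $Y_k$ be the maximum of $r_0$ and the radius at the start of stage $k$, and let $\mathcal F_k$ be the history at that time. For some $c>0$,
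\begin{equation}\label{growth}
E[\min\{Y_{k+1},(A+1)Y_k\}\mid\mathcal F_k]\geq(1+c)Y_k.
\end{equation}
For stages of the first kind, this follows from (\ref{scaling}) once $r_0$ is large, because the functional in the choice of $A$ is nonnegative and lower semicontinuous in $z$ and the path. For stages of the second kind, it follows from Lemma~\ref{escape}.

Stage $k$ lasts at most $CY_k^2$ steps. The conditional mean of the largest displacement of $x$ during the stage is at most $CY_k$. For the second kind this is clear. For the first kind, the displacement is at most $Ar+c_0$ plus the largest of $\lceil r^2\rceil$ noise norms, and that maximum has mean at most $(nd\lceil r^2\rceil)^{1/2}$.

For $R>r_0$, let $N$ be the first $k$ with $Y_k\geq R$, and let $\theta$ be the start of stage $N$. By (\ref{growth}), the process $\min\{Y_k,(A+1)R\}$ has drift at least $cY_k$ for $k<N$. Hence
\[
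E\sum_{k<N}Y_k\leq(A+1)R/c.
\]
It follows that $N<\infty$ a.s., that $E\theta\leq CR^2$, and that $E\max_{s\leq\theta}\|x(s)-x(0)\|\leq CR$. Doob's inequality gives $E\max_{s\leq\theta}\|S(s)\|\leq2(nd\,E\theta)^{1/2}\leq CR$. This proves (\ref{step3}).

\emph{Step 4: conclusion.} Take $R=\gamma\sqrt t$. By (\ref{step3}), $P\{e(\theta)>\eta\sqrt t/2\}\leq C\gamma/\eta$. By (\ref{step2}) and the strong Markov property, the error accumulated in the $t$ steps after $\theta$ exceeds $\eta\sqrt t/2$ with probability $o(1)$, uniformly in $x$. Letting $t\to\infty$ and then $\gamma\to0$ proves (\ref{free}).
\end{proof}

The limit (\ref{scaling}) now holds for every $n\geq2$. Applying it on successive scales gives an almost sure statement.

\begin{proof}[Proof of Theorem~\ref{large} (ii)]
We use new stages. A stage that starts at radius $r$ ends after $\lceil r^2\rceil$ steps, or earlier if $\rho\leq r/2$. Call it \emph{broken} if $\|\xi(s)\|>r/8$ at one of its steps, where $\xi(s)=(\xi_i(s))_{i\in\V}$. This has probability at most $\lceil r^2\rceil P\{\|\xi(1)\|>r/8\}$, which tends to zero as $r\to\infty$. If $r\geq8c_0$, then $\rho\geq r/4$ throughout an unbroken stage.

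Let $r'$ be the radius at the end of the stage. By (\ref{scaling}), as $r\to\infty$, uniformly over the starting states,
\[
E[(r'/r)^{-1/2};\text{unbroken}]\to E\|z+\Pi B(1\wedge\tau)\|^{-1/2}.
\]
Here $z$ is any unit vector in the range of $\Pi$, and $\tau$ is the time at which $\|z+\Pi B\|$ hits $1/2$. We have used that the integrand is at most $2$, and that the stopped value is a.s.\ continuous as a function of the Brownian path. The limit is less than $1$, because $\|\cdot\|^{-1/2}$ is strictly superharmonic away from the origin when $\nu\geq3$.

Fix a large $R$, and start the stages at the first time $t_0$ with $\rho(t_0)\geq R^2$. This time is finite by Lemma~\ref{escape}. \emph{Abort} if a stage is broken or ends at a radius below $R$. If the first $k$ stages are performed and unbroken, let $M_k$ be the radius after them raised to the power $-1/2$. Otherwise let $M_k=0$. With $\mathcal F_k$ the history after these stages,
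\begin{equation}\label{decay}
E[M_{k+1}\mid\mathcal F_k]\leq(1-c)M_k,
\end{equation}
where $c>0$ does not depend on $R$.

By the maximal inequality, the probability that an unbroken stage ends below $R$ is at most $R^{-1/2}$. Next, sum (\ref{decay}) from the first stage that starts in $[2^j,2^{j+1})$. This shows that the expected number of stages starting in that interval is at most $\sqrt2/c$. Hence some stage is broken with probability at most
\[
C\sum_{j:\,2^{j+1}>R}4^jP\{\|\xi(1)\|>2^{j-3}\}.
\]
Since the variance is finite, this is the tail of a convergent series. So the probability of aborting tends to zero as $R\to\infty$.

The stages that start below $2^j$ have expected total duration at most $C4^j$. Their total duration therefore exceeds $j^24^j$ with probability at most $Cj^{-2}$. Also, after the first stage that starts at radius at least $2^j$, the probability that a later one starts below $2^j/j^3$ is at most $j^{-3/2}$. By the Borel-Cantelli lemma, a.s.\ on the event that we never abort, all large $j$ satisfy
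\[
\rho(t)\geq\frac{2^j}{4j^3}\quad\text{for all }t\geq t_0+j^24^j.
\]
Choosing the largest $j$ with $2j^24^j\leq t$ gives $\rho(t)\geq c'\sqrt t/(\log t)^4$ for all large $t$. Letting $R\to\infty$ completes the proof.
\end{proof}

It remains to treat $\nu\leq2$. The case of three agents on the line is critical, and the scaling limit alone does not decide it.

\begin{proof}[Proof of Theorem~\ref{large} (iii)]
First let $n=2$ and $d\leq2$. A centered random walk of finite variance in dimension at most two is recurrent \cite{CF}: a.s.\ it visits infinitely often every neighborhood of every point of the closed group generated by its steps. For $S_1-S_2$, this group is $\mathbb R^d$ if the support of $\mu$ has an interior point. On the event that $\dv(t)\leq\epsilon$ only finitely often, $x_1-x_2$ is eventually a translate of $S_1-S_2$. Both assertions follow.

Now let $n=3$ and $d=1$. The range of $\Pi$ is a plane, and $\chi=\Pi\xi(1)$ satisfies $E\|\chi\|^2=2$. A cyclic permutation of the agents rotates this plane by $2\pi/3$ and preserves the law of $\chi$. Hence, for each $r$, the vector $\chi\mathbf1_{\{\|\chi\|\leq r\}}$ has mean zero and covariance proportional to the identity. Put
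\[
g(r)=E\frac{\|\chi\|^3}{r(r^2+\|\chi\|^2)}.
\]
Then $\int_0^\infty rg(r)\,dr=\pi$ and $|g'(r)|\leq3g(r)/r$. By dominated convergence, $r^2g(r)\to0$ as $r\to\infty$.

For a constant $A>0$ to be chosen, define
\[
w(r)=1+A\int_r^\infty sg(s)\,ds,\quad F(z)=\int_1^{1\vee\|z\|}\frac{w(r)}r\,dr.
\]
Then $F\geq0$, and $F(z)\to\infty$ as $\|z\|\to\infty$. At $\|z\|=r>1$ its Laplacian is $w'(r)/r=-Ag(r)$. As $r\to\infty$, we have $w\to1$, $rw'\to0$ and $r^2w''\to0$. So for large $r$ the radial derivative of $F$ is at most $2/r$, and its third derivatives are bounded by $C_1/r^3$, with $C_1$ independent of $A$.

Apply Taylor's formula on $\{\|\chi\|\leq r/2\}$, and use $F(z+\chi)-F(z)\leq2\|\chi\|/r$ on the complement. For large $r$ this gives
\begin{multline*}
EF(z+\chi)-F(z)\\
\leq\Big(C_2-\frac A4E\big[\|\chi\|^2;\|\chi\|\leq r/2\big]\Big)g(r),
\end{multline*}
with $C_2$ independent of $A$. Taking $A=4C_2$ makes the right side nonpositive for all large $r$.

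If $\dv(t)>2\epsilon$, at most one pair of distinct agents are neighbors. Averaging then cannot increase $\|\Pi x\|$, and it decreases it by at most $c_0$. Hence, for a large constant $R$, the process $F(\Pi x(t))$ stopped on entering $\{\rho\leq R\}$ is a nonnegative supermartingale. It is a.s.\ bounded, while $\sup_t\rho(t)=\infty$ by Lemma~\ref{escape}. So the system a.s.\ enters $\{\rho\leq R\}$ from every state, and by the Markov property it does so infinitely often.

If the support of $\mu$ contains an interval, apply Lemma~\ref{protocol} to a subinterval of length at most $\epsilon$. From any state with $\rho\leq R$, the system then reaches $\dv\leq\epsilon$ within a fixed number of steps with probability bounded away from zero. The conditional Borel-Cantelli lemma shows that this happens infinitely often.
\end{proof}

\section{Examples}\label{examples}

We apply the theorems first to the two noisy settings simulated in \cite{SGCC}. In the first, $n=20$, $\epsilon=5$, the initial states lie in $[0,50]$, and the noise is uniform on $[-2,2.1]$. After centering, the noise is symmetric unimodal with $\sigma=4.1/\sqrt{12}$. Theorem~\ref{small} gives
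\[
5/\sqrt t\leq Q_{20}(50,t)\leq5700/\sqrt t,\qquad t\geq400.
\]
More generally, take symmetric unimodal noise with $\Delta\leq\epsilon$, and let $D\geq3\epsilon$ and $0<q<1/4$. The least $t$ with $Q_n(D,t)\leq q$ is then within absolute constant factors of $nD^2/(\sigma q)^2$.

In the second setting, $n=10$, $\epsilon=5$, and the noise is uniform on $[-3,3.5]$. By Theorem~\ref{large}, the system a.s.\ has a last time at which $\dv\leq\epsilon$, when it is started from consensus. Moreover, $\dv(t)/(\sigma\sqrt t)$ converges in law to the range of ten independent standard normal variables, where $\sigma=6.5/\sqrt{12}$. With the same noise, three agents would be mutual neighbors infinitely often.

The amplitude alone does not determine the speed of synchronization. At $\Delta=0.95\epsilon$ and $D=3\epsilon$, the worst-case time is linear in $n$ for uniform noise, and at least exponential in $n$ for symmetric two-point noise.

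Finally, the last assertion of Theorem~\ref{large} (iii) needs some condition on the support. If the noise equals $\pm5\epsilon$, two agents that start at distance $5\epsilon$ never become neighbors.

\section{Conclusions}\label{concl}

We have described the noisy HK model in full space on both sides of its critical amplitude. On the line with $\Delta\leq\epsilon$, the worst-case tail of the synchronization time has order $t^{-1/2}$, and for regular noise the time scale is linear in the number of agents. For $\Delta>\epsilon$ and non-degenerate noise of finite variance, the interaction vanishes on the diffusive scale, and the diameter diverges exactly when $d(n-1)\geq3$. We have not determined the largest amplitude below which every noise law gives a time polynomial in $n$; Theorem~\ref{small} places it between $0.5\epsilon$ and $0.95\epsilon$. The tail of $T$ in the plane and noise of infinite variance are also not treated here.

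\end{document}
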